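\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cH}{{\mathcal H}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\bf The observability threshold for port-Hamiltonian systems\\ with short-range nonlocal damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider well-posed linear first order port-Hamiltonian systems on an interval, with a continuously differentiable Hamiltonian density and with every boundary value either prescribed or measured. Pointwise damping, however strong, cannot make such a system unobservable. We determine how far this extends to nonlocal damping, given by a bounded non-negative operator $R$ which couples only points at distance at most $\eps$. There is an explicit number $\kappa_*$, depending only on the wave speeds, with the following properties. If $\kappa<\kappa_*$ and $\eps$ is small, then the system is exactly observable for all such $R$ with $\|R\|\le\kappa/\eps$, in a time independent of $\eps$ and $R$. If $\kappa>\kappa_*$ and $\eps$ is small, then one such $R$ creates an eigenfunction that vanishes near the boundary, and so even approximate observability and the Hautus test fail. For strings and Timoshenko beams, with $R$ allowed to act on all components of the state, $\kappa_*$ is the smallest wave speed times the Laplace limit $0.6627\ldots$
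\end{abstract}

\section{Introduction}

The subject of this paper is the observability of the damped port-Hamiltonian system
\begin{equation}\label{eq:phs}
\begin{aligned}
\frac{\partial x}{\partial t}(\zeta,t)&=\Big(P_1\frac{\partial}{\partial\zeta}+G_0\Big)(\cH(\zeta)x(\zeta,t))-(Rx(\cdot,t))(\zeta),\qquad x(\cdot,0)=x_0,\\
\begin{bmatrix}0\\ y(t)\end{bmatrix}&=\begin{bmatrix}W_B\\ W_C\end{bmatrix}
\begin{bmatrix}(\cH x)(1,t)\\ (\cH x)(0,t)\end{bmatrix},
\end{aligned}
\end{equation}
for $\zeta\in[0,1]$ and $t\ge0$. We assume that the system is well-posed, that $\cH$ is continuously differentiable, and that the boundary conditions and the output together determine all boundary values. Details are given in Section~\ref{sec:main}. The class contains transport equations, strings and Timoshenko beams, see \cite{vdSM02,JZ12}. The operator $R$ is bounded, self-adjoint and non-negative on the energy space. It need not act pointwise. Damping that couples nearby points appears, for instance, in the spatial hysteresis model for beams \cite{BI91}.

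For $R=0$, Jacob and Kaiser \cite{JK19} proved exact observability of contractive systems without internal dissipation. Jacob and Zwart \cite{JZ21} allowed a matrix $G_0$ of any size. Under stability assumptions they proved the Hautus test, and hence approximate observability. For a general bounded perturbation their argument gives the test only on a half plane far to the left, and they show by a finite-dimensional example that damping can destroy observability. The remaining vertical strip is treated by solving an ordinary differential equation in $\zeta$. This step needs the damping to be local, and we ask how much locality is really required.

Suppose that $R$ couples only points at distance at most $\eps$, and let $r(\eps)$ be the infimum of the norms of those $R$ for which \eqref{eq:phs} is not exactly observable. We prove for every system in our class that
\[
 \lim_{\eps\to0}\eps\,r(\eps)=\kappa_*,
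\]
where $\kappa_*$ is given in \eqref{eq:kappa}. It does not depend on $G_0$ or on the boundary conditions. Below the threshold the observation time is uniform in $\eps$ and $R$. Above it, approximate observability and the Hautus test can fail as well. Let $c$ be the smallest wave speed and let
\[
 \Lambda:=\max_{\lambda>0}\frac{\lambda}{\cosh\lambda}=0.6627\ldots
\]
be the Laplace limit, known from Kepler's equation. Then $\kappa_*=\Lambda c$ for strings and Timoshenko beams, and $\kappa_*=2\Lambda c$ if all waves travel in the same direction.

Nonlocal terms in controlled partial differential equations are reviewed in \cite{CCEM26}. The work closest to ours is that of Coron, Hu and Olive \cite{CHO16} on a scalar transport equation with an integral term. They note that the dual system has no unobservable eigenvectors if the kernel is of Volterra type or has small $L^2$-norm, and they give kernels for which such eigenvectors exist. Fern\'andez-Cara, L\"u and Zuazua \cite{FLZ16} treat heat and wave equations under an analyticity assumption on the kernel. Compactness--uniqueness arguments \cite{DO18,Ol26} reduce controllability to the absence of unobservable eigenvectors, which then has to be verified separately. Our positive result needs neither compactness nor analyticity nor a Volterra structure, and the norms it allows tend to infinity as $\eps\to0$. We know of no earlier result which determines the order of $r(\eps)$.

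The proofs borrow from several classical sources. Conjugating a short-range operator with an exponential weight is the method of Combes and Thomas \cite{CT73}. Lemma~\ref{lem:weight} is an operator form of the Bernstein and Duffin--Schaeffer inequalities, and its proof is the usual interpolation argument, see \cite{Boas}. Indefinite Lyapunov operators are standard in the theory of dichotomies \cite{DK74}. Truncated oscillating exponentials are used as subsolutions in the study of spreading speeds \cite{Die79}, and the link between characteristic roots and oscillation is well known for delay equations \cite{GL91}.

\section{Background on exact observability}\label{sec:back}

Let $\cA$ generate a $C_0$-semigroup $(T(t))_{t\ge0}$ on a Hilbert space $X$, and let $C$ be a bounded operator from $\mathbf D(\cA)$, with the graph norm, into a Hilbert space $Y$.

\begin{definition}
The pair $(C,\cA)$ is \emph{exactly observable in time $t_0$} if there is a $\delta>0$ with
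\[
 \int_0^{t_0}\|CT(t)x_0\|^2dt\ge\delta\|x_0\|^2,\qquad x_0\in\mathbf D(\cA),
\]
and \emph{exactly observable} if this holds for some finite $t_0$. It is \emph{approximately observable} if $x_0=0$ is the only element of $\mathbf D(\cA)$ with $CT(t)x_0=0$ for all $t\ge0$.
\end{definition}

The Hautus test of Russell and Weiss \cite{RW94} asks for an $m>0$ such that
\begin{equation}\tag{HT}
 \|(sI-\cA)x\|^2+|\re s|\,\|Cx\|^2\ge m|\re s|^2\|x\|^2,\qquad \re s<0,\ x\in\mathbf D(\cA).
\end{equation}
An eigenvector of $\cA$ in the kernel of $C$ rules out approximate and exact observability. If its eigenvalue is negative, then it rules out (HT) too.

In \cite{JZ21} exact observability is derived from strong stability and one Lyapunov inequality with a coercive solution. We use instead a finite chain of Lyapunov inequalities with indefinite solutions. Each of them is responsible for a small interval of decay rates.

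\begin{proposition}\label{prop:chain}
Let $\eta,\Gamma>0$, $\sigma_0\in\mathbb R$ and $\sigma_j=\sigma_0+j\eta$ for $j=0,\dots,m$. Let $L_0,\dots,L_m$ be self-adjoint operators on $X$ with $\|L_j\|\le\Gamma$, $L_0=I$ and $L_m=-I$. Suppose that
\begin{equation}\label{eq:chain}
 2\re\langle(\cA-\sigma I)x,L_jx\rangle\ge\eta\|x\|^2-\Gamma\|Cx\|^2
\end{equation}
for all $j$, all $x\in\mathbf D(\cA)$ and all real $\sigma$ with $|\sigma-\sigma_j|\le2\eta$. Then, with $t_1=\frac{2m}{\eta}\log(1+2\Gamma)$,
\[
 \int_0^{t_1}\|CT(t)x_0\|^2dt\ge\frac1{2\Gamma}\,e^{-2t_1\max\{|\sigma_0|,|\sigma_m|\}}\|x_0\|^2,\qquad x_0\in\mathbf D(\cA).
\]
\end{proposition}

\begin{proof}
Put $\tau=t_1/m$ and $x(t)=T(t)x_0$. For $t\in[0,t_1]$ define
\[
 \phi(t)=\sigma_0t+\frac{\eta t^2}{2\tau},\qquad
 \chi_j(t)=\max\{e^{\eta(\tau-|t-j\tau|)}-1,0\},\qquad
 F(t)=e^{-2\phi(t)}\sum_{j=0}^m\chi_j(t)\langle x(t),L_jx(t)\rangle .
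\]
At each time at most two of the $\chi_j$ are non-zero. Since $e^{\eta\tau/2}=1+2\Gamma$, their sum $\chi$ satisfies $2\Gamma\le\chi\le2\chi_0(0)$. Where $\chi_j>0$ we have $|\dot\phi-\sigma_j|\le\eta$ and, almost everywhere, $\dot\chi_j=\pm\eta(\chi_j+1)$. There the $j$-th term of $F$ has derivative
\[
 e^{-2\phi}\big(2\chi_j\re\langle(\cA-\sigma I)x,L_jx\rangle\pm\eta\langle x,L_jx\rangle\big),\qquad \sigma=\dot\phi\mp\eta/2 .
\]
Hence \eqref{eq:chain} gives
\[
 \dot F\ge e^{-2\phi}\big(\chi\eta\|x\|^2-\chi\Gamma\|Cx\|^2-2\eta\Gamma\|x\|^2\big)\ge-2\chi_0(0)\Gamma e^{-2\phi}\|Cx\|^2 .
\]
We integrate over $[0,t_1]$ and use that $F(0)=\chi_0(0)\|x_0\|^2$, $F(t_1)\le0$ and $|\phi|\le t_1\max\{|\sigma_0|,|\sigma_m|\}$.
\end{proof}

\section{Problem statement and main results}\label{sec:main}

The following assumptions hold in the rest of the paper. The $n\times n$ matrix $P_1$ is Hermitian and invertible, and $G_0$ is any $n\times n$ matrix. The function $\cH\in C^1([0,1];\mathbb C^{n\times n})$ has positive definite values. The matrices $W_B$ and $W_C$ are of size $n\times2n$, and $\left[\begin{smallmatrix}W_B\\W_C\end{smallmatrix}\right]$ is invertible. On $X=L^2(0,1;\mathbb C^n)$, with the energy norm $\|x\|_X^2=\int_0^1x^*\cH x\,d\zeta$, the operator
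\[
 Ax=P_1(\cH x)'+G_0\cH x,\qquad
 \mathbf D(A)=\Big\{x\in X\;\Big|\;\cH x\in H^1(0,1;\mathbb C^n),\ W_B\begin{bmatrix}(\cH x)(1)\\(\cH x)(0)\end{bmatrix}=0\Big\},
\]
generates a $C_0$-semigroup. These conditions hold under the hypotheses of both main theorems of \cite{JZ21}. The system \eqref{eq:phs} has the generator $A-R$, and we write its output as $y=Cx$. The Euclidean norm is denoted by $|\cdot|$, and $1_J$ is the multiplication by the indicator function of $J$.

\begin{definition}
A bounded operator $R$ on an $L^2$-space over an interval has \emph{interaction length at most $\eps$} if $1_JR1_{J'}=0$ for all subintervals $J,J'$ with $\operatorname{dist}(J,J')>\eps$. An \emph{$\eps$-damping} is a bounded, self-adjoint, non-negative operator on $X$ with interaction length at most $\eps$.
\end{definition}

Multiplication operators, shifts by at most $\eps$, and integral operators whose kernel vanishes at distance more than $\eps$ from the diagonal all have interaction length at most $\eps$.

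The eigenvalues of $P_1\cH(\zeta)$ are real and non-zero. Let $c_+(\zeta)$ be the smallest positive eigenvalue of $P_1\cH(\zeta)$, and $c_-(\zeta)$ that of $-P_1\cH(\zeta)$. These are the slowest wave speeds in the two directions. If $P_1$ is definite, then one of them does not exist, and we set it equal to $\infty$. We put
\[
 q=\frac12\Big(\frac1{c_+}+\frac1{c_-}\Big),\qquad p=\frac12\Big(\frac1{c_+}-\frac1{c_-}\Big),\qquad c=\min_{\zeta\in[0,1]}\min\{c_+(\zeta),c_-(\zeta)\},
\]
and, with $p$ and $q$ evaluated at $\zeta$,
\[
 \mu_{\pm1}(\zeta,\lambda)=2(q\cosh\lambda\pm p),\qquad
 \mu_0(\zeta,\lambda)=q\cosh\lambda+\sqrt{p^2+q^2\sinh^2\lambda}.
\]
Finally, for $a\in\{-1,0,1\}$ we define
\begin{equation}\label{eq:kappa}
 \kappa_a(\zeta)=\sup_{\lambda>0}\frac{2\lambda}{\mu_a(\zeta,\lambda)},\qquad
 \bar\kappa_a=\inf_{\zeta\in[0,1]}\kappa_a(\zeta),\qquad
 \kappa_*=\min\big\{\bar\kappa_0,\max\{\bar\kappa_{-1},\bar\kappa_1\}\big\}.
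\end{equation}
Since $\mu_a\le(2/c)\cosh\lambda$ and $\mu_0\ge(q+|p|)\cosh\lambda$, we always have $\Lambda c\le\kappa_*\le2\Lambda c$.

The first main result says that damping below $\kappa_*/\eps$ preserves exact observability.

\begin{theorem}\label{thm:pos}
Let $0<\kappa<\kappa_*$. There are $\eps_0,t_0,b>0$ such that for every $\eps\in(0,\eps_0]$ and every $\eps$-damping $R$ with $\|R\|\le\kappa/\eps$, the output of \eqref{eq:phs} satisfies
\[
 \int_0^{t_0}|y(t)|^2dt\ge e^{-b/\eps}\|x_0\|_X^2,\qquad x_0\in\mathbf D(A).
\]
\end{theorem}

The proof is in Section~\ref{sec:pos}. With $R=0$ we obtain exact observability for every $G_0$, as predicted at the end of \cite{JZ21}. We do not claim this special case as new, because it can also be derived by the classical sideways energy method, cf.\ \cite[Lemma 9.1.2]{JZ12}. That method treats $\zeta$ as the evolution variable, which is not possible for a nonlocal $R$.

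The second main result says that there is no system for which $\kappa_*$ can be increased.

\begin{theorem}\label{thm:neg}
Let $\kappa>\kappa_*$. For every sufficiently small $\eps>0$ there are an $\eps$-damping $R$ with $\|R\|\le\kappa/\eps$, a number $s<0$ and a non-zero $x_0\in\mathbf D(A)$ with compact support in $(0,1)$ such that
\[
 (A-R)x_0=sx_0 .
\]
In particular, \eqref{eq:phs} is not approximately observable and violates {\rm(HT)}. The damping can be chosen with $R\ge I$. Alternatively, it can be chosen as a finite rank integral operator with a bounded kernel.
\end{theorem}

The proof is in Section~\ref{sec:neg}. If $A$ generates a contraction semigroup, then the choice $R\ge I$ makes this unobservable system exponentially stable.

\begin{corollary}\label{cor}
Let $r(\eps)$ be the infimum of $\|R\|$ over all $\eps$-dampings for which \eqref{eq:phs} is not exactly observable. Then $\eps\,r(\eps)\to\kappa_*$ as $\eps\to0$, and the same is true with approximate in place of exact observability. If $c_+\equiv c_-$, then $\kappa_*=\Lambda c$. If $P_1$ is definite, then $\kappa_*=2\Lambda c$.
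\end{corollary}

\begin{proof}
The limits follow from the two theorems. If $p\equiv0$, then $\mu_0=qe^\lambda\le2q\cosh\lambda=\mu_{\pm1}$, and so $\kappa_*=\bar\kappa_{\pm1}=\Lambda c$. If $P_1$ is definite, then $|p|=q$. Thus $\mu_0=2q\cosh\lambda$, and one of $\mu_{\pm1}$ equals $2q(\cosh\lambda-1)$. The corresponding $\bar\kappa_{\pm1}$ is infinite, and $\kappa_*=\bar\kappa_0=2\Lambda c$.
\end{proof}

The condition $c_+\equiv c_-$ holds for strings and Timoshenko beams. In Theorem~\ref{thm:neg} the damping may act on all components of the state. The next example shows that ordinary dashpots have the same effect, with a larger constant.

\begin{example}\label{ex}
Consider the string $w_{tt}=w_{\zeta\zeta}-R_0w_t$ with state $x=(w_t,w_\zeta)$, so that $c=1$ and $R=\operatorname{diag}(R_0,0)$. Put $\xi=(\zeta-\frac12)/\eps$, and let $\hat R$ be the operator $\eps R_0$ in this variable. Then $w=e^{-\nu t/\eps}f(\xi)$ solves the equation if $f''=\nu(\nu I-\hat R)f$.

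For $\xi\in[0,1]$ we join the points $\xi$ and $\xi+1$ by a dashpot, that is,
\[
 (\hat Rf)(\xi)=-(\hat Rf)(\xi+1)=\tfrac\nu2\big(f(\xi)-f(\xi+1)\big).
\]
Let $f_1(\xi)=\cosh\nu\xi+\frac\beta\nu\sinh\nu\xi$ and $f_2(\xi)=1+\beta\xi$. For $\xi\in[0,1]$ set $f(\xi)=f_1(\xi)-f_2(\xi)$ and $f(\xi+1)=f_1(\xi)+f_2(\xi)$. This function solves the equation on $(0,1)$ and on $(1,2)$, and $f(0)=f'(0)=0$. It is continuously differentiable at $\xi=1$ if
\[
 \beta=\frac{\nu\sinh\nu}{3-\cosh\nu}\qquad\text{and}\qquad 6\cosh\nu=10+\nu\sinh\nu .
\]
The last equation has a root $\nu\in(1.3,1.4)$, and for this root $\beta$, $f(2)$ and $f'(2)$ are positive. To the right of $\xi=2$ we use the viscous damping $\hat R=1.4$. Then $f''=-\nu(1.4-\nu)f$, and so $f'$ vanishes at some first point $\ell>2$. We reflect $f$ and $\hat R$ at $\ell$ and extend both by zero outside $[0,2\ell]$. For $\eps<1/(4\ell)$ this gives an $\eps$-damping of norm $1.4/\eps$ and a non-zero solution which vanishes near both ends for all times. \hfill$\Box$
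\end{example}

\section{Proof of Theorem \ref{thm:pos}}\label{sec:pos}

In this section and the next we use the variable $u=\cH^{1/2}x$. This substitution maps $X$ unitarily onto $L^2(0,1;\mathbb C^n)$ with its standard norm, and it preserves interaction lengths. We keep the letters $R$ and $C$ for the transformed operators. The generator $A-R$ becomes
\[
 \cA u=Mu'+Ku-Ru,\qquad M=\cH^{1/2}P_1\cH^{1/2},\quad K=\cH^{1/2}P_1(\cH^{1/2})'+\cH^{1/2}G_0\cH^{1/2}.
\]
The matrix $M(\zeta)$ is Hermitian and similar to $P_1\cH(\zeta)$, and $K$ is bounded. Let $\Sigma(\zeta)=\operatorname{sign}M(\zeta)$. Since $M$ is invertible and of class $C^1$, also $\Sigma$ is of class $C^1$. Writing $v_\pm=\frac12(I\pm\Sigma)v$, we have
\begin{equation}\label{eq:speed}
 v^*\Sigma Mv\ge c_+|v_+|^2+c_-|v_-|^2,\qquad v\in\mathbb C^n .
\end{equation}
If $c_\pm=\infty$, then $v_\pm=0$ and the corresponding term is omitted.

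The letter $b$ denotes positive constants which depend only on the undamped system and on $\kappa$, and which may change from line to line. As $\left[\begin{smallmatrix}W_B\\W_C\end{smallmatrix}\right]$ is invertible,
\begin{equation}\label{eq:trace}
 |u(0)|^2+|u(1)|^2\le b|Cu|^2,\qquad u\in\mathbf D(\cA).
\end{equation}

We begin with the effect of an exponential weight on a self-adjoint operator.

\begin{lemma}\label{lem:weight}
Let $J$ be a bounded interval, and let $N$ be a self-adjoint operator on $L^2(J;\mathbb C^n)$ with $\|N\|\le1$ and interaction length at most $\eps$. Let $\psi:J\to\mathbb R$ be Lipschitz continuous with constant $\lambda/\eps$. Then $e^\psi Ne^{-\psi}=N_1+iN_2$, where $N_1$ and $N_2$ are self-adjoint and
\[
 \|N_1\|\le\cosh\lambda,\qquad\|N_2\|\le\sinh\lambda .
\]
\end{lemma}

\begin{proof}
Fix $\nu>\lambda$. Divide $J$ into finitely many intervals $J_j$, and replace $\psi$ by the step function $\tilde\psi$ whose value $\psi_j$ on $J_j$ is the value of $\psi$ at the midpoint. If the partition is fine enough, then $N_{jk}=1_{J_j}N1_{J_k}$ vanishes unless $|\psi_j-\psi_k|\le\nu$. The self-adjoint and the skew-adjoint part of $e^{\tilde\psi}Ne^{-\tilde\psi}$ are
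\begin{equation}\label{eq:parts}
 \sum_{j,k}\cosh(\psi_j-\psi_k)N_{jk}\qquad\text{and}\qquad\sum_{j,k}\sinh(\psi_j-\psi_k)N_{jk}.
\end{equation}
For $|t|\le\nu$ we have the absolutely convergent Fourier series
\[
 \cosh t=\sum_{m\in\mathbb Z}\frac{\nu\sinh\nu}{\nu^2+m^2\pi^2}\,e^{im\pi(t-\nu)/\nu},\qquad
 \sinh t=\sum_{m\in\mathbb Z+\frac12}\frac{\nu\cosh\nu}{\nu^2+m^2\pi^2}\,e^{im\pi(t-\nu)/\nu}.
\]
The coefficients are positive. Taking $t=\nu$ shows that they add up to $\cosh\nu$ and $\sinh\nu$, respectively. For real $\omega$ the operator $\sum_{j,k}e^{i\omega(\psi_j-\psi_k)}N_{jk}=e^{i\omega\tilde\psi}Ne^{-i\omega\tilde\psi}$ is a contraction. Hence the operators in \eqref{eq:parts} have norms at most $\cosh\nu$ and $\sinh\nu$. Now let the mesh size tend to zero, and then let $\nu\to\lambda$.
\end{proof}

For the rest of this section we fix $\kappa\in(0,\kappa_*)$ and put $g=\kappa/2$. For $a\in\mathbb R$ and $\lambda>0$ let
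\[
 \Theta(\zeta,a,\lambda)=\min\Big\{\lambda\big(c_+(\zeta)\alpha_+^2+c_-(\zeta)\alpha_-^2\big)
 -g\big[a(\alpha_+^2-\alpha_-^2)+\cosh\lambda+2\alpha_+\alpha_-\sinh\lambda\big]\Big\}.
\]
The minimum is taken over all $\alpha_\pm\ge0$ with $\alpha_+^2+\alpha_-^2=1$. If $c_\pm=\infty$, then we require $\alpha_\pm=0$ and omit the term containing $c_\pm$. The function $\Theta$ is continuous. As a minimum of concave functions, it is concave in $(a,\lambda)$.

\begin{lemma}\label{lem:slope}
There are $\gamma>0$, a sign $\iota\in\{-1,1\}$ and a bounded, equicontinuous family of functions $\lambda_a:[0,1]\to(0,\infty)$, $a\in[-1,1]$, such that
\[
 \Theta(\zeta,\iota|a|,\lambda_a(\zeta))\ge2\gamma,\qquad\zeta\in[0,1],\ a\in[-1,1].
\]
\end{lemma}

\begin{proof}
We first show that for $a\in\{-1,0,1\}$
\begin{equation}\label{eq:equiv}
 \Theta(\zeta,a,\lambda)>0\iff\lambda>g\mu_a(\zeta,\lambda).
\end{equation}
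If $P_1$ is positive definite, then $\Theta=\lambda c_+-g(a+\cosh\lambda)=c_+(\lambda-g\mu_a)$. If $P_1$ is negative definite, then likewise $\Theta=c_-(\lambda-g\mu_a)$. Otherwise $\Theta$ is the smallest eigenvalue of
\[
 \lambda\begin{bmatrix}c_+&0\\0&c_-\end{bmatrix}-gB,\qquad B=\begin{bmatrix}\cosh\lambda+a&\sinh\lambda\\ \sinh\lambda&\cosh\lambda-a\end{bmatrix}.
\]
So $\Theta>0$ if and only if $\lambda/g$ exceeds the largest eigenvalue of $\operatorname{diag}(1/c_+,1/c_-)B$. This matrix has trace $2(q\cosh\lambda+ap)$ and determinant $(q^2-p^2)(1-a^2)$. Hence its largest eigenvalue is $\mu_a$, which proves \eqref{eq:equiv}.

Since $2g<\kappa_*$, we have $2g<\bar\kappa_0$, and $2g<\bar\kappa_\iota$ for some sign $\iota$. Let $a\in\{0,\iota\}$. By \eqref{eq:equiv}, for every $\zeta$ there is a $\lambda>0$ with $\Theta(\zeta,a,\lambda)>0$, and the same $\lambda$ works in a neighbourhood of $\zeta$. A partition of unity and concavity in $\lambda$ give a continuous positive function $\lambda^{(a)}$ with $\Theta(\zeta,a,\lambda^{(a)}(\zeta))>0$ on $[0,1]$. Let $2\gamma$ be a positive lower bound for both values of $a$. By concavity in $(a,\lambda)$, the functions $\lambda_a=(1-|a|)\lambda^{(0)}+|a|\lambda^{(\iota)}$ have the required properties.
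\end{proof}

We now define the Lyapunov operators. For $a\in\mathbb R$ put
\begin{equation}\label{eq:sigma}
 \sigma(a)=g(a-1)/\eps .
\end{equation}
For $a\in[-1,1]$ choose a sign $\varsigma$ with $\varsigma a=\iota|a|$, and let $\psi_a$ be determined by $\psi_a'=-\varsigma\lambda_a/\eps$ and $\min\psi_a=0$. Thus $0\le\psi_a\le b/\eps$. Let $L(a)$ be the multiplication by $\varsigma e^{2\psi_a}\Sigma$.

\begin{proposition}\label{prop:lyap}
For all sufficiently small $\eps$, all $\eps$-dampings $R$ with $\|R\|\le\kappa/\eps$ and all $a\in[-1,1]$,
\[
 \eps\re\langle(\cA-\sigma(a)I)u,L(a)u\rangle\ge\gamma\|e^{\psi_a}u\|^2-e^{b/\eps}|Cu|^2,\qquad u\in\mathbf D(\cA).
\]
\end{proposition}

\begin{proof}
Write $\eps R=g(I+N)$. Then $N$ is a self-adjoint contraction with interaction length at most $\eps$, and for every real $a$
\begin{equation}\label{eq:shift}
 \eps(\cA-\sigma(a)I)u=\eps(Mu'+Ku)-g(N+aI)u .
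\end{equation}
Put $v=e^{\psi_a}u$ and $\tilde N=e^{\psi_a}Ne^{-\psi_a}$. Since $e^{\psi_a}u'=v'+\varsigma\lambda_av/\eps$, the expression to be estimated equals $\varsigma\eps\re\langle Mv'+Kv,\Sigma v\rangle+\mathcal E(v)$, where
\[
 \mathcal E(v)=\langle\lambda_a\Sigma Mv,v\rangle-g\iota|a|\langle\Sigma v,v\rangle-g\varsigma\re\langle\tilde Nv,\Sigma v\rangle .
\]
The matrix $\Sigma M$ is Hermitian and of class $C^1$. Integration by parts and \eqref{eq:trace} therefore give
\[
 \eps|\re\langle Mv'+Kv,\Sigma v\rangle|\le b\eps\|v\|^2+e^{b/\eps}|Cu|^2 .
\]
It remains to show that $\mathcal E(v)\ge(2\gamma-o(1))\|v\|^2$ as $\eps\to0$, uniformly in $v$, $a$ and $R$.

For $\tau\in[0,\sqrt\eps)$ consider the grid $\tau+\sqrt\eps\,\mathbb Z$, and let $Z$ be the set of points of $[0,1]$ within distance $2\eps$ of it. The average of $\|1_Zv\|^2$ over $\tau$ is at most $4\sqrt\eps\|v\|^2$. We fix a $\tau$ for which this bound holds. The grid cuts $[0,1]$ into intervals $J$. By the bound on the interaction length, the operator $\tilde N_0=\tilde N-\sum_J1_J\tilde N1_J$ satisfies $\tilde N_0=1_Z\tilde N_01_Z$. By Lemma~\ref{lem:weight}, $\|\tilde N_0\|\le2\|\tilde N\|\le b$. Hence
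\begin{equation}\label{eq:loc}
 \mathcal E(v)\ge\sum_J\mathcal E(1_Jv)-b\sqrt\eps\,\|v\|^2 .
\end{equation}

Fix $J$ and put $w=1_Jv$. Let $\lambda=\lambda_a(\zeta_J)$ be the maximum of $\lambda_a$ on the closure of $J$. We apply Lemma~\ref{lem:weight} to $1_JN1_J$. Since $w=w_++w_-$ and $\Sigma w=w_+-w_-$, we find
\begin{align*}
 |\re\langle\tilde Nw,\Sigma w\rangle|&=\big|\langle N_1w_+,w_+\rangle-\langle N_1w_-,w_-\rangle+2\re\langle iN_2w_-,w_+\rangle\big|\\
 &\le\cosh\lambda\,\|w\|^2+2\sinh\lambda\,\|w_+\|\|w_-\| .
\end{align*}
Furthermore, $\langle\Sigma w,w\rangle=\|w_+\|^2-\|w_-\|^2$. By \eqref{eq:speed} and equicontinuity,
\[
 \langle\lambda_a\Sigma Mw,w\rangle\ge\lambda\big(c_+(\zeta_J)\|w_+\|^2+c_-(\zeta_J)\|w_-\|^2\big)-o(1)\|w\|^2 .
\]
Taking $\alpha_\pm=\|w_\pm\|/\|w\|$ in the definition of $\Theta$, we obtain
\[
 \mathcal E(w)\ge\big(\Theta(\zeta_J,\iota|a|,\lambda)-o(1)\big)\|w\|^2\ge(2\gamma-o(1))\|w\|^2 .
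\]
Inserting this in \eqref{eq:loc} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pos}]
We verify the hypotheses of Proposition~\ref{prop:chain}. Choose $h>0$ with $1/h\in\mathbb N$ and $5gh\le\gamma$, and put
\[
 m=\frac2h+6,\qquad a_j=-1+(j-3)h,\qquad\sigma_j=\sigma(a_j),\qquad\eta=\frac{gh}{\eps}.
\]
Then $a_0=-1-3h$ and $a_m=1+3h$. The numbers $\sigma$ with $|\sigma-\sigma_j|\le2\eta$ are the $\sigma(a)$ with $|a-a_j|\le2h$.

For $0<j<m$ let $\hat a$ be the point of $[-1,1]$ nearest to $a_j$, and set $L_j=L(\hat a)$. If $|a-a_j|\le2h$, then $|a-\hat a|\le4h$. Since $|\langle u,L_ju\rangle|\le\|e^{\psi_{\hat a}}u\|^2$ and $\psi_{\hat a}\ge0$, Proposition~\ref{prop:lyap} gives
\[
 2\re\langle(\cA-\sigma(a)I)u,L_ju\rangle\ge\frac2\eps(\gamma-4gh)\|e^{\psi_{\hat a}}u\|^2-e^{b/\eps}|Cu|^2\ge\eta\|u\|^2-e^{b/\eps}|Cu|^2 .
\]

Next let $L_0=I$ and $L_m=-I$. We have $N+aI\le-hI$ if $|a-a_0|\le2h$, and $N+aI\ge hI$ if $|a-a_m|\le2h$. Integration by parts and \eqref{eq:trace} give $2|\re\langle Mu'+Ku,u\rangle|\le b\|u\|^2+b|Cu|^2$. So for $j\in\{0,m\}$, equation \eqref{eq:shift} yields
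\[
 2\re\langle(\cA-\sigma(a)I)u,L_ju\rangle\ge(2\eta-b)\|u\|^2-b|Cu|^2,
\]
and $2\eta-b\ge\eta$ for small $\eps$.

Thus Proposition~\ref{prop:chain} applies with $\Gamma=e^{b/\eps}$. The time $t_1=\frac{2m\eps}{gh}\log(1+2e^{b/\eps})$ is bounded by a number $t_0$ independent of $\eps$ and $R$. Since $|\sigma_0|,|\sigma_m|\le b/\eps$, the theorem follows.
\end{proof}

\section{Proof of Theorem \ref{thm:neg}}\label{sec:neg}

The eigenfunction will have three parts. It rises from zero on an interval of length $O(\eps)$, then follows a fixed path, and returns to zero on a second short interval. The first and the last part come from an equation with one advanced and one delayed argument.

On $L^2(0,\ell)$ with $\ell>1$, let $(S\varphi)(\xi)=\varphi(\xi+1)$, where functions are extended by zero. Then $(S^*\varphi)(\xi)=\varphi(\xi-1)$ and $SS^*=1_{(0,\ell-1)}$. On vector-valued functions $S$ acts componentwise. We write $\rho$ for the spectral radius. We use two standard facts: $\rho$ is norm continuous on the compact operators \cite[Chapter IV, \S3]{Kato}, and a compact positivity preserving operator $V$ on an $L^2$-space with $\rho(V)>0$ has a non-negative eigenfunction with eigenvalue $\rho(V)$ (the Krein--Rutman theorem \cite{KR48}).

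\begin{lemma}\label{lem:delay}
Let $\beta\in\mathbb R$, and let $B_+,B_-$ be $d\times d$ matrices with non-negative entries whose sum has positive entries. Suppose that
\[
 \mu(\lambda)=2\beta+\rho(e^\lambda B_++e^{-\lambda}B_-)
\]
is positive for $\lambda>0$, and that $\lambda/\mu(\lambda)$ attains a maximum $g_0$ on $(0,\infty)$. Then for every $g>g_0$ there are $\tilde g\in(0,g)$, $\ell>1$ and a Lipschitz function $\varphi:[0,\ell]\to\mathbb R^d$ such that
\begin{equation}\label{eq:delay}
 \varphi'=\tilde g\big[\beta(I+SS^*)+B_+S+B_-S^*\big]\varphi,\qquad\varphi(0)=0,\qquad\varphi(\ell)\ne0 .
\end{equation}
\end{lemma}

\begin{proof}
By Perron's theorem, for real $\lambda$ the number $\mu(\lambda)$ is a simple eigenvalue of $2\beta I+e^\lambda B_++e^{-\lambda}B_-$, with a positive eigenvector $v(\lambda)$. Hence $\mu$ is real analytic on $\mathbb R$. Let $\lambda_0$ be a point where the maximum $g_0$ is attained. Then $\mu$ and a suitably normalized $v$ extend holomorphically to a neighbourhood of $\lambda_0$. The function $z/\mu(z)$ is not constant there, because $\mu\ge2\beta$ on all of $\mathbb R$.

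By the open mapping theorem there are points $z=\lambda+i\omega$ arbitrarily close to $\lambda_0$ for which $g_1=z/\mu(z)$ lies in $(g_0,g)$. Such a $z$ is not real, by the definition of $g_0$. After complex conjugation we may assume that $\omega>0$. The function $f(\xi)=\im(e^{z\xi}v(z))$ solves
\[
 f'(\xi)=g_1\big[2\beta f(\xi)+B_+f(\xi+1)+B_-f(\xi-1)\big],\qquad\xi\in\mathbb R .
\]
Its components are $f_j(\xi)=|v_j(z)|e^{\lambda\xi}\sin(\omega\xi+\theta_j)$, where $\theta_j=\arg v_j(z)$. We take $z$ so close to $\lambda_0$ that $\omega<1$, and that $v_j(z)\ne0$ and $|\theta_j|<1$ for all $j$.

Let $\hat f_j$ be equal to $f_j$ on $J_j=\{\xi\mid0\le\omega\xi+\theta_j\le\pi\}$, and zero elsewhere. Then $\hat f$ is Lipschitz continuous, non-negative and not identically zero. If $\xi\in J_j$, then $\omega(\xi\pm1)+\theta_k\in(-\pi,2\pi)$ for all $k$, and so $f_k(\xi\pm1)\le\hat f_k(\xi\pm1)$. Outside $J_j$, both $\hat f_j$ and $\hat f_j'$ vanish. Therefore, componentwise and almost everywhere,
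\begin{equation}\label{eq:sub}
 \hat f'(\xi)\le g_1\big[2\beta\hat f(\xi)+B_+\hat f(\xi+1)+B_-\hat f(\xi-1)\big].
\end{equation}
We translate $\hat f$ and choose $\ell$ such that the support of $\hat f$ lies in $(0,\ell-1)$.

Put $\vartheta(\xi)=\beta(\xi+\min\{\xi,\ell-1\})$, so that $\beta(I+SS^*)$ is the multiplication by $\vartheta'$. For $t\ge0$ define on $L^2(0,\ell;\mathbb R^d)$
\[
 (V_t\varphi)(\xi)=t\int_0^\xi e^{t(\vartheta(\xi)-\vartheta(\tau))}\big((B_+S+B_-S^*)\varphi\big)(\tau)\,d\tau .
\]
These operators are compact, preserve positivity and depend continuously on $t$. Integrating \eqref{eq:sub} gives $\hat f\le V_{g_1}\hat f$. Hence $\hat f\le V_{g_1}^k\hat f$ for all $k$, and so $\rho(V_{g_1})\ge1$. As $V_0=0$, there is a $\tilde g\in(0,g_1]$ with $\rho(V_{\tilde g})=1$.

The Krein--Rutman theorem gives a non-zero $\varphi\ge0$ with $\varphi=V_{\tilde g}\varphi$. It is absolutely continuous, vanishes at $0$ and solves the differential equation in \eqref{eq:delay}. In particular, $\varphi'$ is bounded. Finally, the components of $e^{-\tilde g\vartheta}\varphi$ are non-decreasing, and therefore $\varphi(\ell)\ne0$.
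\end{proof}

Next we turn these solutions into solutions of the system with frozen coefficients.

\begin{proposition}\label{prop:piece}
Let $\zeta_0\in[0,1]$, $a\in\{-1,0,1\}$ and $2g>\kappa_a(\zeta_0)$. Assume that $p(\zeta_0)\ne0$ if $a=0$, and that $P_1$ is indefinite if $a\ne0$. Then there are $\ell>1$, a Lipschitz function $w:[0,\ell]\to\mathbb C^n$ and a self-adjoint operator $Q$ on $L^2(0,\ell;\mathbb C^n)$ with interaction length at most $1$ such that
\[
 M(\zeta_0)w'=Qw,\qquad w(0)=0,\qquad w(\ell)\ne0,\qquad g(a-1)I\le Q\le g(a+1)I .
\]
\end{proposition}

\begin{proof}
All coefficients are evaluated at $\zeta_0$. Replacing $(M,Q,a)$ by $(-M,-Q,-a)$ changes the sign of $p$, and leaves $\mu_a$ and the assertion unchanged. So we may assume that either $a=0$ and $p>0$, or $a=1$. Under our hypotheses $\mu_a$ is positive on $[0,\infty)$ and grows exponentially. Hence $\lambda/\mu_a$ attains its maximum $\kappa_a/2$, which is less than $g$. In each of the following cases we apply Lemma~\ref{lem:delay} with $\mu=\mu_a$.

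Let $e_\pm$ be unit eigenvectors of $M$ for the eigenvalues $\pm c_\pm$, as far as these are finite. We construct $w$ and $Q$ in their span. On the orthogonal complement we set $Q=0$, which is allowed since $a-1\le0\le a+1$. If $P_1$ is indefinite, then we use the orthonormal basis $(e_+\pm e_-)/\sqrt2$ of the span. In this basis
\[
 M^{-1}=\begin{bmatrix}p&q\\q&p\end{bmatrix}.
\]

\emph{Case 1: $a=0$ and $P_1$ is positive definite.} Take $d=1$, $\beta=0$ and $B_\pm=1/(2c_+)$. Then $w=\varphi e_+$ and $Q=\frac{\tilde g}2(S+S^*)$ have the required properties.

\emph{Case 2: $a=0$, $P_1$ is indefinite and $p>0$.} Take $d=2$, $\beta=0$ and
\[
 B_+=\begin{bmatrix}0&p\\0&q\end{bmatrix},\qquad B_-=\begin{bmatrix}q&0\\p&0\end{bmatrix}.
\]
The matrix $e^\lambda B_++e^{-\lambda}B_-$ has trace $2q\cosh\lambda$ and determinant $q^2-p^2$, and so its spectral radius is $\mu_0$. Let
\[
 w=\varphi,\qquad Q=\tilde g\begin{bmatrix}0&S\\S^*&0\end{bmatrix}.
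\]
Then $\|Q\|\le g$ and $M^{-1}Q=\tilde g(B_+S+B_-S^*)$. Hence $Mw'=Qw$.

\emph{Case 3: $a=1$ and $P_1$ is indefinite.} Take $d=1$, $\beta=p$ and $B_\pm=q$. Let
\[
 w=\begin{bmatrix}p&q\\q&p\end{bmatrix}\begin{bmatrix}\varphi\\S^*\varphi\end{bmatrix},\qquad
 Q=\tilde g\begin{bmatrix}I\\S^*\end{bmatrix}\begin{bmatrix}I&S\end{bmatrix}=\tilde g\begin{bmatrix}I&S\\S^*&1_{(1,\ell)}\end{bmatrix}.
\]
Then $0\le Q\le2gI$, $w(0)=0$ and $w(\ell)\ne0$. Since $\varphi(0)=0$, the function $S^*\varphi$ is Lipschitz continuous with derivative $S^*\varphi'$. By \eqref{eq:delay},
\[
 \tilde g\begin{bmatrix}I&S\end{bmatrix}w=\tilde g\big[p(I+SS^*)+q(S+S^*)\big]\varphi=\varphi' .
\]
Therefore $Qw=(\varphi',S^*\varphi')^\top=Mw'$.
\end{proof}

The last lemma shows that all terms of lower order can be absorbed in a bounded pointwise damping.

\begin{lemma}\label{lem:gauge}
Let $w:[0,1]\to\mathbb C^n$ be Lipschitz continuous, and let $Q$ be a bounded operator on $L^2(0,1;\mathbb C^n)$ with $|Mw'-Qw|\le b_1|w|$ almost everywhere. Then there are a Lipschitz function $U$ with unitary values and a measurable function $E$ with Hermitian values such that $u=Uw$ satisfies
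\[
 Mu'+Ku=(UQU^*+E)u .
\]
Moreover, $\|E\|_{L^\infty}\le b_2$, where $b_2$ depends only on $b_1$, $M$ and $K$.
\end{lemma}

\begin{proof}
For $\theta\in\mathbb R$ the matrix $U_\theta=\cos\theta\,I+i\sin\theta\,\Sigma$ is unitary and commutes with $M$ and $\Sigma$. Put
\[
 F(\cdot,\theta)=U_\theta(Mw'-Qw)+i\sin\theta\,M\Sigma'w+KU_\theta w .
\]
Both $|F|$ and $|\partial_\theta F|$ are bounded by a constant times $|w|$. Here and below the constants depend only on $b_1$, $M$ and $K$. Consider the real differential equation
\begin{equation}\label{eq:theta}
 \theta'=-\frac{\im\big((U_\theta w)^*F(\zeta,\theta)\big)}{w^*\Sigma Mw},\qquad\theta(0)=0,
\end{equation}
where the right-hand side is set to zero at points with $w(\zeta)=0$. It is bounded, measurable in $\zeta$ and uniformly Lipschitz continuous in $\theta$. So \eqref{eq:theta} has a Lipschitz solution on $[0,1]$.

With $U(\zeta)=U_{\theta(\zeta)}(\zeta)$ and $u=Uw$ we get
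\[
 Mu'+Ku=UQw+z,\qquad z=i\theta'\Sigma Mu+F(\cdot,\theta).
\]
The function $|z|$ is bounded by a constant times $|u|$. Since $u^*\Sigma Mu=w^*\Sigma Mw$, equation \eqref{eq:theta} says that $u^*z$ is real. Define
\[
 E=\frac{zu^*+uz^*}{|u|^2}-\frac{u^*z}{|u|^4}\,uu^*
\]
where $u\ne0$, and $E=0$ elsewhere. Then $E$ is Hermitian and $Eu=z$. Its norm is at most $3|z|/|u|$ where $u\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:neg}]
Choose $g$ with $\kappa_*<2g<\kappa$, and define $\sigma(a)$ by \eqref{eq:sigma} with this $g$.

\emph{Step 1: choice of two points.} We claim that there are $0<\zeta_1<\zeta_2<1$ and $a\in\{-1,0,1\}$ such that Proposition~\ref{prop:piece} applies to $(\zeta_1,a)$ and to $(\zeta_2,-a)$. The function $\kappa_0$ is continuous, and so are $\kappa_{\pm1}$ if $P_1$ is indefinite. Indeed, in these cases the supremum in \eqref{eq:kappa} is the maximum of a jointly continuous function over a fixed compact interval.

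Suppose first that $2g>\max\{\bar\kappa_{-1},\bar\kappa_1\}$. Then $P_1$ is indefinite, and the sets $\{\kappa_1<2g\}$ and $\{\kappa_{-1}<2g\}$ are non-empty and open in $[0,1]$. We pick two different points of $(0,1)$, one from each set. We let $a=\pm1$ be the index of the set from which the smaller point was taken.

In the remaining case $2g>\bar\kappa_0$. We take $a=0$ and two points of $(0,1)$ in the set $\{\kappa_0<2g\}$. On this set $p\ne0$, since $p(\zeta)=0$ would give $\kappa_{\pm1}(\zeta)\le\kappa_0(\zeta)<2g$, which is the first case. This proves the claim.

Let $(\ell_1,w_1,Q_1)$ and $(\ell_2,w_2,Q_2)$ be the resulting triples. Fix a smooth path $w_0:[\zeta_1,\zeta_2]\to\mathbb C^n\setminus\{0\}$ from $w_1(\ell_1)$ to $w_2(\ell_2)$. None of these objects depends on $\eps$.

\emph{Step 2: an approximate eigenfunction.} For small $\eps$ the intervals $J_1=[\zeta_1-\eps\ell_1,\zeta_1]$ and $J_2=[\zeta_2,\zeta_2+\eps\ell_2]$ lie in $(0,1)$. On $J_j$ we substitute $\xi=\ell_j-|\zeta-\zeta_j|/\eps$ and put $\tilde w_j(\zeta)=w_j(\xi)$. Let $\tilde Q_1$ and $\tilde Q_2$ be the operators on $L^2(J_1;\mathbb C^n)$ and $L^2(J_2;\mathbb C^n)$ which correspond to $Q_1/\eps$ and $-Q_2/\eps$ under this substitution. They have interaction length at most $\eps$, and for $j=1,2$
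\[
 M(\zeta_j)\tilde w_j'=\tilde Q_j\tilde w_j,\qquad\sigma(a)I\le\tilde Q_j\le\Big(\sigma(a)+\frac{2g}\eps\Big)I .
\]

The matrices $D_j(\zeta)=\cH(\zeta)^{-1/2}\cH(\zeta_j)^{1/2}$ satisfy $D_j^*MD_j=M(\zeta_j)$ and $D_j(\zeta_j)=I$. Define $w=D_j\tilde w_j$ on $J_j$, $w=w_0$ on $[\zeta_1,\zeta_2]$, and $w=0$ elsewhere. This function is Lipschitz continuous and has compact support in $(0,1)$. Let $Q$ be the direct sum of the operators $D_j^{-*}\tilde Q_jD_j^{-1}$ on $L^2(J_j;\mathbb C^n)$ and of the zero operator on the rest of the interval. It is self-adjoint, with interaction length at most $\eps$. Since $D_j=I+O(\eps)$ on $J_j$ and $\|\tilde Q_j\|\le2g/\eps$, we have
\begin{equation}\label{eq:Qbound}
 (\sigma(a)-b)I\le Q\le\Big(\sigma(a)+\frac{2g}\eps+b\Big)I .
\end{equation}
On $J_j$ we find $Mw'-Qw=MD_j'D_j^{-1}w$, and on $[\zeta_1,\zeta_2]$ we find $Mw'-Qw=Mw_0'$. Elsewhere this function vanishes. Hence $|Mw'-Qw|\le b|w|$, with $b$ independent of $\eps$.

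\emph{Step 3: the damping.} By Lemma~\ref{lem:gauge}, the function $u=Uw$ satisfies $Mu'+Ku=\hat Qu$ with $\hat Q=UQU^*+E$. The operator $\hat Q$ is self-adjoint, has interaction length at most $\eps$, and obeys \eqref{eq:Qbound} with a larger $b$. With this $b$ put
\[
 s=\sigma(a)-b-1<0,\qquad R=\hat Q-sI .
\]
Then $Mu'+Ku-Ru=su$, and for small $\eps$
\[
 I\le R\le\Big(\frac{2g}\eps+2b+1\Big)I\le\frac\kappa\eps I .
\]
The function $u$ is non-zero and Lipschitz continuous, with compact support in $(0,1)$. So $x_0=\cH^{-1/2}u$ belongs to $\mathbf D(A)$ and is the required eigenfunction.

\emph{Step 4: finite rank.} Choose $\kappa'\in(\kappa_*,\kappa)$, and carry out Steps 1--3 with $\kappa'$ and $\eps'=\eps\kappa'/\kappa$. This gives $u$, $s$ and an $\eps'$-damping $R$ with $\|R\|\le\kappa/\eps$. Divide $[0,1]$ into finitely many intervals $J$ of length at most $(\eps-\eps')/2$. Let $\Pi$ be the orthogonal projection onto the span of all the functions $1_Ju$ and $1_JRu$. It commutes with each $1_J$. Therefore $\Pi R\Pi$ is an $\eps$-damping of finite rank, its norm is at most $\kappa/\eps$, and $\Pi R\Pi u=Ru$. Its kernel is bounded, because $u$ and $Ru=Mu'+Ku-su$ are bounded functions.
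\end{proof}

\section{Conclusions and remarks}

For port-Hamiltonian systems with a $C^1$ Hamiltonian density and full boundary observation, we have shown that the observability results of \cite{JZ21} extend to $\eps$-dampings up to the norm $(\kappa_*+o(1))/\eps$, and no further. To leading order, exact and approximate observability are lost at the same damping strength.

If $\cH$ is constant and $G_0=0$, then exact observability does not need $\eps$ to be small. In this case $K=0$, the matrix $M$ is constant, and the functions $\lambda_a$ can be chosen constant. Lemma~\ref{lem:weight} can then be applied on all of $[0,1]$, and no error terms arise in Section~\ref{sec:pos}. Thus for every $\eps>0$, a string with unit wave speed is exactly observable under every $\eps$-damping with $\eps\|R\|<\Lambda$.

Two questions remain open. Our theorems do not decide the borderline case $\kappa=\kappa_*$. Moreover, we have not found the sharp constant for dampings which act on the velocity alone. For the string with unit wave speed, Theorem~\ref{thm:pos} and Example~\ref{ex} show that this restricted threshold still has the order $1/\eps$, with a constant between $\Lambda$ and $1.4$.

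\end{document}
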